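# Polynomial Network on Noncompact Symmetric Space and the Least Degree for Universality

Claude

*Autonomous unpublished manuscript*

## Abstract

A fully-connected layer on a noncompact symmetric space $X$ uses the feature $a\langle x,u\rangle-b$, built from the composite distance, in place of an affine function. Unlike affine functions, these features span an infinite-dimensional space. We ask whether a *polynomial* activation function becomes universal when a neuron may add several features, and how large its degree must be. We show that there is a finite threshold $d(X)$, which lies between $r/4$ and $2r$ when $X$ has rank $r$. On the manifold of $m\times m$ symmetric positive definite (SPD) matrices of determinant one, with $m\ge3$, the threshold is exactly $\max\{3,\lceil m/2\rceil\}$. For complex Hermitian matrices it is exactly $m$, and on every rank-one space it is $2$. On these spaces and their products, this determines all the universal continuous activation functions at every depth.

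## 1. Introduction

To build a neural network on a manifold, one must first decide what replaces the affine functions. On a noncompact symmetric space $X=G/K$, Sonoda et al. (2022) proposed the functions $a\langle x,u\rangle-b$, where $\langle x,u\rangle$ is the vector-valued distance from the origin to the horosphere through $x$ with normal $u$. They showed that the ridgelet transform and the universality theorem carry over from Euclidean space.

One elementary property does not carry over. A sum of affine functions is affine, whereas a sum of composite distances with different normals is a new function. Hence the networks

$$x\mapsto\sum_i c_i\,\sigma\Big(\sum_j a_{ij}\langle x,u_j\rangle-b_i\Big)\tag{1}$$

span an infinite-dimensional space even when $\sigma$ is a polynomial. In this study, we ask which polynomials make them universal.

**Neural Network on Symmetric Space.** Universality of horospherical networks was proved by Wang (2021) on hyperbolic space and by Sonoda et al. (2022) on a general $X$. Busemann functions, which are components of the composite distance, also underlie the layers of Nguyen et al. (2026) and Murari et al. (2026). On the SPD manifold, the features are linear combinations of the functions $\log\det(W^\top xW)$, the log-determinants of the outputs of a BiMap layer (Huang & Van Gool, 2017).

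**Polynomial Activation Functions.** On Euclidean space, a continuous activation function is universal at a fixed depth if and only if it is not a polynomial (Leshno et al., 1993). Nonaffine polynomials become universal when the depth is unbounded (Kidger & Lyons, 2020). The fixed-depth theorem of Ismailov (2026) for topological spaces assumes that $\sigma$ is universal on the real line, which excludes polynomials.

**Products of Harmonic Functions.** The closest earlier results come from inverse problems. Calderón (1980) showed that products of two harmonic functions span a dense subspace on a Euclidean domain. Guillarmou et al. (2019) proved this on a class of Kähler manifolds, Busch et al. (2026) on analytic manifolds, and Cârstea et al. (2026) on all smooth compact connected Riemannian manifolds with boundary.

Each difference $a\langle x,u\rangle-a\langle x,u'\rangle$ is harmonic, so one might expect degree two to suffice in (1). However, those theorems use *all* harmonic functions. In higher rank the features satisfy many more differential equations, and we will see that the expectation fails.

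### Contributions of This Study

Let $d(X)$ be the least degree of a polynomial $\sigma$ for which the networks (1) are universal. We prove the following.

| Space $X$ | $d(X)$ |
|---|---|
| real SPD matrices, $\det=1$, size $m\ge3$ | $\max\{3,\lceil m/2\rceil\}$ |
| Hermitian positive definite matrices, $\det=1$, size $m\ge 2$ | $m$ |
| any space of rank one | $2$ |
| $X_1\times X_2$ | $d(X_1)+d(X_2)$ |
| any space of rank $r$ | between $\max\{2,r/4\}$ and $2r$ |

For positive definite matrices, the upper bound comes from a reconstruction formula for plane waves. Below the threshold, we show that universality fails on every ball, however small. We also show that the weight $e^{\varrho\langle x,u\rangle}$, which Sonoda et al. (2022) attach to each neuron for technical reasons, lowers the threshold to $2$ on every $X$.

**Remarks for Avoiding Potential Confusions.** The inner sum in (1) is essential. With one normal per neuron, no polynomial is universal, with or without the weight (§3.1). In particular, the universality theorem of Sonoda et al. (2022) must be read with polynomials excluded.

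Throughout, $X$ has no Euclidean factor. Along such a factor the features are affine, and no polynomial is universal. This is why we fix the determinant of SPD matrices.

For real and complex hyperbolic spaces, the value $2$ is a variant of the known results on products of harmonic functions. The main content of this study is in higher rank.

### Notations

$C(X)$ carries the topology of uniform convergence on compact sets, and $\overline E$ is the closure of $E$. A class of functions is *$cc$-universal* if it is dense in $C(X)$. Function spaces are real, and a complex function belongs to such a space if its real and imaginary parts do.

For a space $E$ containing the constants, $E^k$ is the span of the products of $k$ elements of $E$, and $E^0:=\mathbb R$. Note that $\overline{E^j}\cdot\overline{E^k}\subset\overline{E^{j+k}}$. We write $\mathbb F$ for $\mathbb R$ or $\mathbb C$, and $\beta:=\dim_{\mathbb R}\mathbb F$.

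## 2. Polynomial Network on Euclidean Space and Poincaré Disk

### 2.1. Euclidean Space

**Lemma 2.1.** *Let $\sigma\in C(\mathbb R)$, and consider the span of $1$ and the functions $t\mapsto\sigma(w\cdot t-b)$ on $\mathbb R^n$. If $\sigma$ is not a polynomial, this span is dense in $C(\mathbb R^n)$. If $\sigma$ is a polynomial of degree $q$, it consists of all polynomials of degree at most $q$.*

The first assertion is due to Leshno et al. (1993). In the second case the span is finite-dimensional, so it contains the derivatives in $w$ at $w=0$. These give all monomials of degree at most $q$.

### 2.2. How Curvature Helps

On the Poincaré disk, with $|z|<1$ and $|u|=1$,

$$\langle z,u\rangle=\log\frac{1-|z|^2}{|z-u|^2}=\log(1-|z|^2)+\sum_{j\ge1}\frac{z^j\bar u^j+\bar z^ju^j}{j}.$$

With the uniform probability measure $du$, we get $z^j=j\int\langle z,u\rangle u^j\,du$ for $j\ge1$. Thus every monomial $z^j\bar z^l$ is a superposition of products of two features, and the square is a universal activation function.

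In general there are no holomorphic coordinates, and we proceed in three steps.

**Step 1.** Integrate the features over the normal to obtain a more tractable kernel.

**Step 2.** Combine several such kernels so that the position within a horosphere cancels. What remains is a plane wave $e^{\nu\langle x,u\rangle}$.

**Step 3.** Conclude by Helgason-Fourier analysis.

The degree is the number of kernels needed in Step 2.

## 3. Harmonic Analysis on Noncompact Symmetric Space

The standard facts in this section are in Helgason (1984; 2008).

### 3.1. Composite Distance

Let $G=KAN$ be a connected noncompact semisimple Lie group with finite center. Put $X=G/K$, with origin $o$ and action $g[x]$. Let $\mathfrak a$ be the Lie algebra of $A$, let $r=\dim\mathfrak a$ be the rank, and let $\varrho\in\mathfrak a^*$ be half the sum of the positive roots with multiplicities. The boundary is $\partial X=K/M$, where $M$ is the centralizer of $A$ in $K$. Put $u_0=eM$.

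The composite distance $\langle x,u\rangle\in\mathfrak a$ is determined by

$$\langle ne^t[o],u_0\rangle=t,\qquad\langle x,\kappa M\rangle=\langle\kappa^{-1}[x],u_0\rangle\qquad(n\in N,\ t\in\mathfrak a,\ \kappa\in K).\tag{2}$$

For $g\in G$ and $\nu\in\mathfrak a^*_{\mathbb C}$, it satisfies

$$\langle g[x],g[u]\rangle=\langle x,u\rangle+\langle g[o],g[u]\rangle,\tag{3}$$

$$\Delta e^{\nu\langle x,u\rangle}=(\nu,\nu-2\varrho)\,e^{\nu\langle x,u\rangle}.\tag{4}$$

Iterate (4) and differentiate in $\nu$ at $0$ and at $\varrho$. For every polynomial $h$ on $\mathfrak a$ of degree at most $q$, this gives

$$\Delta^{q+1}h(\langle x,u\rangle)=0,\qquad(\Delta+|\varrho|^2)^{q+1}\big[h(\langle x,u\rangle)e^{\varrho\langle x,u\rangle}\big]=0.\tag{5}$$

These equations pass to locally uniform limits, so polynomial neurons with one normal are never universal.

### 3.2. Helgason-Fourier Transform and Density

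The Helgason-Fourier transform is

$$\widehat f(\lambda,u)=\int_Xf(x)e^{(-i\lambda+\varrho)\langle x,u\rangle}dx.$$

For $f\in C_c^\infty(X)$, it is entire in $\lambda$ and bounded for real $\lambda$. It extends to an isometry from $L^2(X)$ into $L^2(\mathfrak a^*\times\partial X)$, for a measure equivalent to $d\lambda\,du$.

**Lemma 3.1.** *Let $E\subset C^\infty(X)$ be a $G$-invariant subspace.*

*(a) If $E$ is not dense in $C(X)$, it is annihilated by a nonzero $\mu\in C_c^\infty(X)$.*

*(b) If $E$ is annihilated by a nonzero distribution supported at $o$, it is not dense in $C(Z)$ for any compact $Z$ with nonempty interior.*

*(c) If $e^{\nu\langle\cdot,u_0\rangle}\in\overline E$ for all $\nu$ in a nonempty open subset of $\mathfrak a^*$ or of $i\mathfrak a^*$, then $E$ is dense in $C(X)$.*

The proof is given in Appendix A.1.

### 3.3. SPD Manifold

For $m\ge2$, let

$$S\mathbb P_m(\mathbb F):=\{x\in\mathbb F^{m\times m}\mid x=x^*>0,\ \det x=1\},$$

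with $G=SL(m,\mathbb F)$, $g[x]=gxg^*$ and $o=I$. We take $NA$ to be the lower triangular matrices in $G$ with positive diagonal, so that $\mathfrak a=\{t\in\mathbb R^m\mid\sum t_j=0\}$.

If $x=gg^*$ with $g\in NA$, then $\langle x,u_0\rangle=t$, where $t_j=\log g_{jj}$. The leading $p\times p$ minor of $x$ is $e^{2(t_1+\dots+t_p)}$. By (2), the features $a\langle x,u\rangle-b$ therefore have the same span as the constants and the functions

$$f_W(x):=\log\det(W^*xW),\qquad W\in\mathbb F^{m\times p}\text{ of rank }p,\quad1\le p<m.\tag{6}$$

Orthonormalizing the columns of $W$ changes $f_W$ by a constant.

Let $\mathrm{Gr}_p$ be the Grassmannian of $p$-planes in $\mathbb F^m$, with its $K$-invariant probability measure $dQ$. Representing a plane by an orthonormal frame $Q$, define the *Poisson kernel*

$$P(x,Q):=\det(Q^*x^{-1}Q)^{-\beta m/2}.$$

For $g\in G$ and bounded measurable $\phi$, the change-of-variables formula on $\mathrm{Gr}_p$ reads

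$$\int\phi(gQ)\,dQ=\int\phi(Q)P(gg^*,Q)\,dQ.\tag{7}$$

In statistics, $P$ is known as the matrix angular central Gaussian density (Chikuse, 1990). For $\mathbb F=\mathbb C$ we only use $p=1$, where (7) follows from the real formula in $\mathbb R^{2m}$.

## 4. Polynomial Network on Symmetric Space

### 4.1. Network Definition

**Definition 4.1.** Put

$$V=V(X):=\operatorname{span}\{a\langle\cdot,u\rangle-b\mid(a,u,b)\in\mathfrak a^*\times\partial X\times\mathbb R\}.$$

For $\sigma\in C(\mathbb R)$, the spaces of finite networks with $L$ nonlinear layers are

$$\mathcal N_0:=V,\qquad\mathcal N_{L}:=\operatorname{span}\big(\{1\}\cup\{\sigma\circ f\mid f\in\mathcal N_{L-1}\}\big).$$

The *degree of universality* $d(X)$ is the least $k$ such that $V^k$ is dense in $C(X)$.

Thus $\mathcal N_1$ consists of the networks (1) with an output bias. By (3), each $V^k$ is $G$-invariant. Theorem 4.5 shows that this definition of $d(X)$ agrees with the one in §1.

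### 4.2. Reconstruction Formula

The following theorem carries out Steps 1 and 2 on the SPD manifold.

**Theorem 4.2 (Reconstruction Formula for Plane Waves).** *Let $X=S\mathbb P_m(\mathbb F)$, and assume one of the following:*

*(i) $p=1$ and $k=m$;*

*(ii) $\mathbb F=\mathbb R$, $m\ge3$, $p=2$ and $k=\max\{3,\lceil m/2\rceil\}$.*

*Then each $P(\cdot,Q)$, $Q\in\mathrm{Gr}_p$, lies in the closed span of the $f_W$ with $W\in\mathbb F^{m\times p}$. Moreover, there is an explicit measurable map $T:\mathrm{Gr}_p^k\to\mathfrak a$ such that, for all $\lambda\in\mathfrak a^*$ and $x\in X$,*

$$\int_{\mathrm{Gr}_p^k}e^{i\lambda T(Q)}\prod_{j=1}^kP(x,Q_j)\,dQ=\theta(\lambda)\,e^{i\lambda\langle x,u_0\rangle},\qquad\theta(\lambda):=\int_{\mathrm{Gr}_p^k} e^{i\lambda T(Q)}dQ.\tag{8}$$

The proof is given in Appendix A.2.

### 4.3. Degree of Universality

Our main theorem says that the number of factors in (8) is optimal, in case (ii) over $\mathbb R$ and in case (i) over $\mathbb C$, even when features of all widths $p$ are available.

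**Theorem 4.3 (SPD Manifold).** *We have*

$$d(S\mathbb P_m(\mathbb R))=\max\{3,\lceil m/2\rceil\}\quad(m\ge3),\qquad d(S\mathbb P_m(\mathbb C))=m\quad(m\ge2).$$

*For smaller $k$, the space $V^k$ is not dense in $C(Z)$ for any compact $Z$ with nonempty interior.*

**Theorem 4.4 (General Symmetric Space).** *If $X$ has rank $r$, then*

$$\max\{2,r/4\}\le d(X)\le2r.$$

*Moreover, $d(X_1\times X_2)=d(X_1)+d(X_2)$. In particular, $d(X)=2$ in rank one, and the upper bound is attained in every rank.*

The proofs are given in Appendices A.3 and A.4.

### 4.4. $cc$-Universality

**Theorem 4.5.** *Let $\sigma\in C(\mathbb R)$ and $L\ge1$. Then $\mathcal N_L$ is $cc$-universal if and only if either $\sigma$ is not a polynomial, or $\sigma$ is a polynomial of degree $q$ with $q^L\ge d(X)$. When $\mathcal N_1$ is $cc$-universal, $d(X)$ normals per neuron suffice.*

Next we restore the weight. Let $V_\varrho$ be the span of $1$ and the functions $(a\langle x,u\rangle-b)e^{\varrho\langle x,u\rangle}$.

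**Theorem 4.6 (Weighted Features).** *On every $X$, the space $V_\varrho^2$ is dense in $C(X)$, and $V_\varrho$ is not.*

The proofs are given in Appendices A.5 and A.6.

## 5. Examples: HNNs and SPDNets

**HNNs.** On a hyperbolic space of any dimension $m\ge2$, the networks (1) are universal exactly when $\sigma$ is not affine. On a product of $n$ hyperbolic spaces, they are universal exactly when $\sigma$ is not a polynomial of degree less than $2n$.

**SPDNets.** For $3\le m\le6$, the activation function $t^3$ is universal on $S\mathbb P_m(\mathbb R)$ with one nonlinear layer, and $t^2$ is not. For $m=64$, five layers of $t^2$ are universal. Four layers are not, whatever their widths and however small the ball containing the inputs. For complex matrices of the same size, six layers are needed.

## 6. Discussion

On a symmetric space without Euclidean factor, the non-polynomiality condition is replaced by a lower bound on the degree. The bound is governed by the rank: it is $2$ on hyperbolic spaces of every dimension, and it grows linearly with the size of SPD matrices.

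Two questions remain open. We have not found the exact degree for the other irreducible spaces of higher rank, such as the Siegel spaces. Also, our theorems concern density, and give no bounds on widths or coefficients.

**Comparison to HNNs.** In the networks of Wang (2021) and Sonoda et al. (2022), the scale $a$ moves the spectrum of $\sigma$ across the frequency domain. A polynomial has spectrum $\{0\}$, so scaling produces no new frequencies. In (8), the frequencies come from the relative position of several boundary points.

**Comparison to SPDNets.** Our results concern networks that read a matrix through the log-determinants of BiMap outputs. They do not cover ReEig layers. By Theorems 4.2 and 4.3, BiMap outputs of size $2\times2$ already attain the least degree. The reason lies in the multiplicity of a zero in the Cayley identity, which makes every $f_W$ behave like a superposition of exponentials $e^{\operatorname{tr}(\xi x)}$ with $\operatorname{rank}\xi\le2$. Over $\mathbb C$ the bound is $\operatorname{rank}\xi\le1$, which explains the factor of two between the two fields.

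## References

- Busch, L., Liimatainen, T., and Uhlmann, G. Density of products of solutions and the linearized Calderón problem in an analytic background. arXiv:2610.19288, 2026.
- Calderón, A. P. On an inverse boundary value problem. In *Seminar on Numerical Analysis and its Applications to Continuum Physics*, 1980.
- Cârstea, C. I., Feizmohammadi, A., Krupchyk, K., and Uhlmann, G. The anisotropic Calderón problem and its linearizations from local boundary measurements. arXiv:2612.32591, 2026.
- Chikuse, Y. The matrix angular central Gaussian distribution. *J. Multivariate Anal.*, 33, 1990.
- Cowling, M., Dooley, A. H., Korányi, A., and Ricci, F. H-type groups and Iwasawa decompositions. *Adv. Math.*, 87, 1991.
- Cox, D., Little, J., and O'Shea, D. *Ideals, Varieties, and Algorithms*. Springer, 2015.
- Faraut, J. and Korányi, A. *Analysis on Symmetric Cones*. Oxford, 1994.
- Gangolli, R. and Varadarajan, V. S. *Harmonic Analysis of Spherical Functions on Real Reductive Groups*. Springer, 1988.
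- Guillarmou, C., Salo, M., and Tzou, L. The linearized Calderón problem on complex manifolds. *Acta Math. Sin. (Engl. Ser.)*, 35, 2019.
- Helgason, S. *Differential Geometry, Lie Groups, and Symmetric Spaces*. Academic Press, 1978.
- Helgason, S. *Groups and Geometric Analysis*. Academic Press, 1984.
- Helgason, S. *Geometric Analysis on Symmetric Spaces*, 2nd ed. AMS, 2008.
- Huang, Z. and Van Gool, L. A Riemannian network for SPD matrix learning. *AAAI*, 2017.
- Ismailov, V. Universality of shallow and deep neural networks on non-Euclidean spaces. arXiv:2602.23381, 2026.
- Kidger, P. and Lyons, T. Universal approximation with deep narrow networks. *COLT*, 2020.
- Leshno, M., Lin, V. Ya., Pinkus, A., and Schocken, S. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 6, 1993.
- Murari, D., Ghirardelli, M., Adcock, B., Celledoni, E., Owren, B., and Schönlieb, C.-B. 1-Lipschitz neural networks on Hadamard manifolds. arXiv:2607.19335, 2026.
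- Nguyen, X. S., Yang, S., and Histace, A. Neural networks on symmetric spaces of noncompact type. arXiv:2601.01097, 2026.
- Pinkus, A. *Ridge Functions*. Cambridge, 2015.
- Sonoda, S., Ishikawa, I., and Ikeda, M. Fully-connected network on noncompact symmetric space and ridgelet transform based on Helgason-Fourier analysis. *ICML*, 2022.
- Wang, M.-X. Laplacian eigenspaces, horocycles and neuron models on hyperbolic spaces. Preprint, 2021.

## A. Proofs

We use the following consequence of the Hahn–Banach and Fubini theorems without further mention. Suppose that $f_\omega\in\overline E$ depends measurably on $\omega$, and that $\int\|f_\omega\|_{C(Z)}d\omega<\infty$ for every compact $Z$. Then $\int f_\omega\,d\omega\in\overline E$.

### A.1. Lemma 3.1 (Density)

Let $\mu_0\ne0$ be a compactly supported distribution annihilating $E$. Average its $G$-translates against a member of a smooth, compactly supported approximate identity on $G$. The result is a function $\mu\in C_c^\infty(X)$ annihilating $E$. Far enough along the approximate identity, $\mu\ne0$ and its support lies in any given neighborhood of $\operatorname{supp}\mu_0$.

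For (a), take $\mu_0$ from the Hahn–Banach theorem. For (b), translate $\mu$ so that its support lies in $Z$.

For (c), suppose that $E$ is not dense, and take $\mu$ from (a). By (2) and $K$-invariance, for every $u$ the entire function $\nu\mapsto\int\mu(x)e^{\nu\langle x,u\rangle}dx$ vanishes on the given set. Hence it vanishes identically. So $\widehat\mu=0$, contradicting $\mu\neq0$. ∎

### A.2. Theorem 4.2 (Reconstruction Formula)

**Step 1 (from $f_W$ to $P$).** Let $\mathbb F=\mathbb R$. We need a special case of the classical functional equation for zeta integrals (Faraut & Korányi, 1994, Ch. XVI), and we include its derivation.

On the cone of positive definite $p\times p$ matrices, the measure $d^*S=(\det S)^{-(p+1)/2}dS$ is invariant under inversion. For $y>0$ and $s>(p-1)/2$,

$$\int e^{-\operatorname{tr}(Sy)}(\det S)^sd^*S=\Gamma_p(s)(\det y)^{-s},\tag{9}$$

where $\Gamma_1(s)=\Gamma(s)$ and $\Gamma_2(s)=\sqrt\pi\,\Gamma(s)\Gamma(s-\frac12)$.

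Let $\chi$ be smooth and compactly supported in the set of $m\times p$ matrices of rank $p$. Define the Schwartz function

$$\psi(W):=\int e^{2i\operatorname{tr}(W^\top Y)}\chi(Y)\,dY.$$

Since $\det x=1$, the Gaussian integral gives

$$\int e^{-\operatorname{tr}(SW^\top xW)}\psi(W)\,dW=\pi^{mp/2}(\det S)^{-m/2}\int e^{-\operatorname{tr}(S^{-1}Y^\top x^{-1}Y)}\chi(Y)\,dY.$$

Integrate against $(\det S)^sd^*S$ and apply (9) to both sides. This yields

$$\int\det(W^\top xW)^{-s}\psi(W)\,dW=\pi^{mp/2}\frac{\Gamma_p(\frac m2-s)}{\Gamma_p(s)}\int\det(Y^\top x^{-1}Y)^{s-m/2}\chi(Y)\,dY\tag{10}$$

for $s$ in the nonempty interval $(p-1)/2<s<(m-p+1)/2$.

To justify Fubini's theorem, note that $W\mapsto W^\top W$ sends $dW$ to a multiple of $(\det S)^{m/2}d^*S$. So the left side of (10) converges absolutely for $\operatorname{Re}s<(m-p+1)/2$. Both sides are holomorphic in this half-plane, which contains $0$, and (10) holds throughout it.

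For $p=1,2$, the function $1/\Gamma_p$ has a *simple* zero at $s=0$. Differentiating (10) there gives

$$\int f_W(x)\psi(W)\,dW=c\int\det(Y^\top x^{-1}Y)^{-m/2}\chi(Y)\,dY,\qquad c\ne0.$$

The left side lies in the closed span of the $f_W$. Indeed, $f_W(I)\psi(W)$ is integrable, and $f_W(x)-f_W(I)$ is bounded uniformly in $W$ for $x$ in a compact set. Letting $\chi$ tend to the point mass at $Q$ proves the first assertion.

For $\mathbb F=\mathbb C$ and $p=1$, regard $x$ as an element of $S\mathbb P_{2m}(\mathbb R)$. Both $f_W$ and $P$ are restrictions of their real counterparts, so the assertion follows.

**Step 2 (an equivariant map).** We construct $T$, defined almost everywhere, such that

$$T(gQ_1,\dots,gQ_k)=T(Q_1,\dots,Q_k)+t\qquad(g\in NA,\ t_j=\log g_{jj}).\tag{11}$$

In statistical terms, $T$ is an equivariant estimator of $\langle x,u_0\rangle$ from $k$ random planes. It suffices to find $\tau=(\tau_2,\dots,\tau_m)$ with $\tau(gQ)=\tau(Q)+\Lambda t$, where $\Lambda:\mathfrak a\to\mathbb R^{m-1}$ is linear and injective. Then $\Lambda$ is bijective, and we put $T:=\Lambda^{-1}\tau$.

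Write $\delta_j(Y)$ for the leading $j\times j$ minor of $Y$. If $U$ is upper triangular, then

$$\delta_j(gYU)=\delta_j(Y)\prod_{i\le j}e^{t_i}U_{ii}.\tag{12}$$

*Case (i).* Almost every line has a unique generator with first entry $1$. Let $Y$ have the generators of $Q_1,\dots,Q_m$ as its columns. Then $g$ acts by $Y\mapsto e^{-t_1}gY$, and the minors $\delta_j(Y)$ are nonzero almost everywhere. By (12), $\tau_j:=\log|\delta_j/\delta_{j-1}|$ increases by $t_j-t_1$. These forms define an injective $\Lambda$ on $\mathfrak a$.

*Case (ii).* Almost every plane $Q_i$ has a unique basis matrix $Y_i\in\mathbb R^{m\times2}$ with top block

$$J=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

Let $B$ be the leading $2\times2$ block of $g$. Then $g$ acts by $Y_i\mapsto gY_iU_0$, where $U_0=JB^{-1}J$ is upper triangular with diagonal $(e^{-t_2},e^{-t_1})$.

The matrix $Y=(Y_1,\dots,Y_k)$ has $2k\ge m$ columns. For $2\le j\le m$, the minor $\delta_j(Y)$ is a nonzero polynomial in the free rows $3,\dots,m$. Put $\tau_j:=\log|\delta_j/\delta_{j-1}|$ for $3\le j\le m$. By (12), $\tau_j$ increases by $t_j-t_2$ for odd $j$, and by $t_j-t_1$ for even $j$.

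The remaining coordinate uses $k\ge3$. Let $y_i\in\mathbb R^{1\times2}$ be the third row of $Y_i$. Then $g$ acts on the differences by $y_i-y_1\mapsto e^{t_3}(y_i-y_1)U_0$. Hence

$$\tau_2:=\log\left|\det\begin{pmatrix}y_2-y_1\\y_3-y_1\end{pmatrix}\right|$$

increases by $2t_3-t_1-t_2$. If $\Lambda t=0$, then $t_3=t_2$, hence $t_1=t_2$, and then all the $t_j$ are equal. Since their sum is zero, $t=0$.

**Step 3 (the formula).** Write $x=gg^*$ with $g\in NA$, so that $\langle x,u_0\rangle=t$. By (7), the left side of (8) equals $\int e^{i\lambda T(gQ)}dQ$. By (11), this is $\theta(\lambda)e^{i\lambda t}$. ∎

### A.3. Theorem 4.3 (SPD Manifold)

**Step 1 (upper bounds).** By Theorem 4.2, the left side of (8) lies in $\overline{V^k}$. The function $\theta$ is continuous and $\theta(0)=1$. So $e^{i\lambda\langle\cdot,u_0\rangle}\in\overline{V^k}$ for all small $\lambda$, and Lemma 3.1(c) applies.

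For the lower bounds, we construct annihilating distributions at $I$ and apply Lemma 3.1(b). Annihilation by differential operators is a standard device for ridge functions (Pinkus, 2015).

**Step 2 (equations for one feature).** Let $H_m$ be the real vector space of self-adjoint $m\times m$ matrices over $\mathbb F$. Its complexification $H_m^{\mathbb C}$ consists of the complex symmetric matrices if $\mathbb F=\mathbb R$, and of all complex matrices if $\mathbb F=\mathbb C$. A polynomial $D$ on $H_m^{\mathbb C}$ defines a constant-coefficient operator on $H_m$ by

$$D(\partial)e^{\operatorname{tr}(\xi x)}=D(\xi)e^{\operatorname{tr}(\xi x)}.$$

Put $\ell=3$ for $\mathbb F=\mathbb R$, and $\ell=2$ for $\mathbb F=\mathbb C$. The Cayley identity (Faraut & Korányi, 1994, Ch. VII, §1) states that, for positive definite $y\in H_\ell$,

$$\det(\partial)(\det y)^s=b(s)(\det y)^{s-1},\qquad b(s)=\prod_{j=0}^{\ell-1}\Big(s+\frac{j\beta}2\Big).$$

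By the choice of $\ell$, we have $b(0)=b(-1)=0$. So $b(s)b(s-1)$ has a *double* zero at $s=0$. Applying the identity twice and differentiating at $s=0$, we obtain

$$\det(\partial)^2\log\det y=0.\tag{13}$$

For $R\in\mathbb F^{m\times\ell}$, put $D_R(\xi):=\det(R^*\xi R)^2$. Testing on exponentials shows that

$$D_R(\partial)f(x)=\det(\partial_y)^2f(x+RyR^*)\big|_{y=0}.$$

Consider $f_W$ on the whole cone of positive definite matrices, now also allowing $p=m$. Sylvester's determinant identity gives

$$f_W(x+RyR^*)=f_W(x)+\log\det(I+Cy),\qquad C=R^*W(W^*xW)^{-1}W^*R\ge0.$$

If $C>0$, the last term is $\log\det(C^{-1}+y)$ plus a constant, so (13) applies. The value of $\det(\partial_y)^2\log\det(I+Cy)$ at $y=0$ is continuous in $C$, so it vanishes for singular $C\ge0$ as well. Hence

$$D_R(\partial)f_W=0\qquad\text{for all }R\text{ and }W.\tag{14}$$

The common zeros of the $D_R$ in $H_m^{\mathbb C}$ are exactly the matrices of rank less than $\ell$. These matrices are clearly zeros. Conversely, let $\xi$ be a common zero.

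- If $\mathbb F=\mathbb R$, the identity $\det(R^\top\xi R)=0$ extends to complex $R$. Since $\xi$ is congruent to a diagonal matrix, its rank is less than $\ell$.
- If $\mathbb F=\mathbb C$, we may treat $R$ and $R^*$ as independent variables, so all $\ell\times\ell$ minors of $\xi$ vanish.

**Step 3 (an equation for products).** For a function $f$ on $S\mathbb P_m(\mathbb F)$, let $\tilde f$ be its scale-invariant extension to the cone. The extension of $f_W$ is $f_W-\frac pm\log\det x$. By (14), $D_R(\partial)\tilde f=0$ for all $f\in V$.

Suppose that $k(\ell-1)<m$. Then $\det(\xi_1+\dots+\xi_k)$ vanishes whenever every $\xi_i$ has rank less than $\ell$. By the Nullstellensatz, some power $\det(\xi_1+\dots+\xi_k)^n$, $n\geq1$, lies in the ideal generated by the polynomials $D_R(\xi_i)$. Therefore $\det(\partial_1+\dots+\partial_k)^n$ annihilates $\tilde f_1(x_1)\cdots\tilde f_k(x_k)$ for all $f_i\in V$. Restricting to the diagonal gives

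$$\det(\partial)^n\tilde f=0\qquad(f\in V^k).$$

The distribution $f\mapsto\det(\partial)^n\tilde f(I)$ is nonzero. To see this, take an invertible traceless $\eta\in H_m$ and put $h(x)=\operatorname{tr}(\eta x)/\operatorname{tr}x$. This function is scale-invariant, vanishes at $I$, and has gradient $\eta/m$ there. Hence

$$\det(\partial)^nh^{mn}(I)=(mn)!\,\det(\eta/m)^n\ne0.$$

This rules out $k<m/2$ over $\mathbb R$ and $k<m$ over $\mathbb C$.

**Step 4 (degree two fails).** Let $j_n(E)$ be the dimension of the space of $n$-jets at $o$ of the elements of $E$. Then $j_n(E^k)\le j_n(E)^k$, while the space of all $n$-jets has dimension of order $n^{\dim X}$. Consequently, on any $X$:

> **(J)** If $j_n(V)=O(n^e)$ and $ke<\dim X$, then $V^k$ is annihilated by a nonzero distribution supported at $o$.

We also use the growth of the Hilbert function (Cox et al., 2015, Ch. 9). If the complex zero set of an ideal has dimension $e$, then the polynomials of degree at most $n$ span a space of dimension $O(n^e)$ modulo that ideal.

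Let $\mathbb F=\mathbb R$, let $W$ have orthonormal columns, and put $\Pi=WW^\top$. For small $y\in H_m$,

$$f_W(I+y)=\sum_{j\ge1}\frac{(-1)^{j+1}}j\operatorname{tr}\big((\Pi y)^j\big).$$

So the $n$-jet of $f_W$ is a vector-valued polynomial of degree at most $n$ in $\Pi$. The symmetric projections of rank $p$ form a variety of dimension $p(m-p)\le m^2/4$. Summing over $p$, we get $j_n(V)=O(n^{m^2/4})$. For $m\ge3$,

$$2\cdot\frac{m^2}4<\frac{m^2+m-2}2=\dim S\mathbb P_m(\mathbb R),$$

so (J) rules out $k\le2$. ∎

### A.4. Theorem 4.4 (General Symmetric Space)

By (5), $\Delta^2$ annihilates $V$. Hence $d(X)\ge2$.

**Step 1 (rank one).** We use the half-space model of Cowling et al. (1991). It has coordinates $(v,z,y)\in\mathbb R^{n_1}\times\mathbb R^{n_2}\times(0,\infty)$, with $n_1\ge0$ and $n_2\ge1$, and a skew bilinear bracket $\mathbb R^{n_1}\times\mathbb R^{n_1}\to\mathbb R^{n_2}$. The real hyperbolic space is the case $n_1=0$. Up to normalization and additive constants, the composite distance with normal $u_0$ is $\log y$, and the one with normal $(v_0,w)$ is

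$$\log y-\log(h^2+|\zeta-w|^2),\qquad h:=y+\tfrac14|v-v_0|^2,\quad\zeta:=z-\tfrac12[v_0,v].$$

Thus $\log(h^2+|\zeta-w|^2)\in V$ for all $v_0$ and $w$.

Fix $v_0$. For $\chi\in C_c^\infty(\mathbb R^{n_2}\setminus\{0\})$, put $\psi(w)=\int e^{2i\omega\cdot w}\chi(\omega)d\omega$, so that $\int\psi=0$. Frullani's formula $\log c=\int_0^\infty(e^{-s}-e^{-sc})\,ds/s$ and the Gaussian integral give

$$\int\log(h^2+|\zeta-w|^2)\psi(w)\,dw=-\pi^{n_2/2}\int|\omega|^{-n_2}e^{2i\omega\cdot\zeta}F(|\omega|h)\chi(\omega)\,d\omega,$$

where

$$F(c):=\int_0^\infty s^{-n_2/2}e^{-sc^2-1/s}\,\frac{ds}s.$$

Since $sc^2+1/(2s)\ge c$, we have $0<F(c)\le Ce^{-c}$ for $c\ge0$.

Letting $\chi$ tend to a point mass, we find $e^{2i\omega\cdot\zeta}F(|\omega|h)\in\overline V$ for $\omega\ne0$. In the spirit of Calderón (1980), we multiply the functions for $\omega$ and $-\omega$. This gives $F(ch)^2\in\overline{V^2}$ for every $c>0$.

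For $s>n_1/2$, integration against $c^{s-1}dc$ yields a positive multiple of $h^{-s}$. Integration over $v_0$ then yields a positive multiple of $y^{n_1/2-s}$. These are plane waves with normal $u_0$, and their exponents fill an open interval. By Lemma 3.1(c), $V^2$ is dense.

**Step 2 ($d\le2r$).** Let $\alpha$ be a simple root, and let $G^\alpha=K^\alpha A^\alpha N^\alpha$ be the associated rank-one subgroup (Helgason, 1978, Ch. IX, §2). Put $X^\alpha=G^\alpha[o]$. We have $A=A'A^\alpha$, where $A'=\exp(\ker\alpha)$ centralizes $G^\alpha$. We also have $N=N'N^\alpha$, where $N'$ is generated by the positive roots other than $\alpha$ and $2\alpha$, and is normalized by $G^\alpha$.

Every $x\in X$ is uniquely of the form $n'a'[x_\alpha]$, with $n'\in N'$, $a'\in A'$ and $x_\alpha\in X^\alpha$ depending continuously on $x$. For $\kappa\in K^\alpha$,

$$\kappa^{-1}[x]=(\kappa^{-1}n'\kappa)\,a'\,\kappa^{-1}[x_\alpha].$$

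By (2), it follows that $\alpha\langle x,\kappa M\rangle=\alpha\langle x_\alpha,\kappa M\rangle$. Hence the map $x\mapsto x_\alpha$ pulls $V(X^\alpha)$ back into $V(X)$. By Step 1, it pulls every continuous function back into $\overline{V(X)^2}$.

In particular, $e^{s\alpha\langle\cdot,u_0\rangle}\in\overline{V^2}$ for all $s\in\mathbb R$. The $r$ simple roots form a basis of $\mathfrak a^*$, so multiplication gives $e^{\nu\langle\cdot,u_0\rangle}\in\overline{V^{2r}}$ for every $\nu\in\mathfrak a^*$. Lemma 3.1(c) applies.

**Step 3 (products).** Put $V_i=V(X_i)$ and $d_i=d(X_i)$. On $X_1\times X_2$ we have $V=V_1+V_2$, and so

$$V^k=\sum_{i+j=k}V_1^i\otimes V_2^j.$$

For $k=d_1+d_2$, the summand $V_1^{d_1}\otimes V_2^{d_2}$ is dense. For smaller $k$, every summand has $i<d_1$ or $j<d_2$. Choose nonzero compactly supported measures $\mu_i$ annihilating $V_i^{d_i-1}$. Then $\mu_1\otimes\mu_2$ annihilates $V^k$.

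**Step 4 ($d\ge r/4$).** By Step 3, we may assume that $X$ is irreducible. The exceptional spaces have $r\le8$, so $d(X)\ge2$ suffices for them. The others come from the following subgroups of $SL(m,\mathbb C)$, where $p\le q$ (Helgason, 1978, Ch. X).

| $G$ | $m$ | $r$ | $\dim X$ |
|---|---|---|---|
| $SL(n,\mathbb R)$ | $n$ | $n-1$ | $(n-1)(n+2)/2$ |
| $SL(n,\mathbb C)$ | $n$ | $n-1$ | $n^2-1$ |
| $SU^*(2n)$ | $2n$ | $n-1$ | $(n-1)(2n+1)$ |
| $SO_0(p,q)$ | $p+q$ | $p$ | $pq$ |
| $SU(p,q)$ | $p+q$ | $p$ | $2pq$ |
| $Sp(p,q)$ | $2(p+q)$ | $p$ | $4pq$ |
| $Sp(2n,\mathbb R)$ | $2n$ | $n$ | $n(n+1)$ |
| $Sp(2n,\mathbb C)$ | $2n$ | $n$ | $n(2n+1)$ |
| $SO(n,\mathbb C)$ | $n$ | $\lfloor n/2\rfloor$ | $n(n-1)/2$ |
| $SO^*(2n)$ | $2n$ | $\lfloor n/2\rfloor$ | $n(n-1)$ |

In every row, $\dim X\ge rm/2$.

Realize $G$ so that it is closed under adjoints, with $K=G\cap SU(m)$. In a suitably ordered orthonormal basis of $\mathfrak a$-weight vectors, $A$ is positive diagonal and $N$ is lower unipotent. So $gK\mapsto gg^*$ embeds $X$ in $S\mathbb P_m(\mathbb C)$, compatibly with (2). Every element of $V(X)$ is therefore the restriction of a linear combination of $1$ and the functions $f_W$.

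By (14), these combinations are annihilated by the ideal generated by the $D_R$. The zero set of this ideal consists of the complex matrices of rank at most one, and has dimension $2m-1$. The $n$-jet of such a combination $f$ is the functional $D\mapsto D(\partial)f(I)$ on polynomials of degree at most $n$, and this functional vanishes on the ideal.

Restriction to $X$ does not increase $j_n$, so $j_n(V(X))=O(n^{2m-1})$. By (J) and Lemma 3.1(b),

$$d(X)\ge\frac{\dim X}{2m-1}\ge\frac r4.\qquad∎$$

### A.5. Theorem 4.5 ($cc$-Universality)

Apply Lemma 2.1 with $t=(f_1(x),\dots,f_n(x))$, where $f_i\in\mathcal N_{L-1}$.

If $\sigma$ is a polynomial of degree $q$, then $\mathcal N_L=(\mathcal N_{L-1})^q$. Hence $\mathcal N_L=V^{q^L}$, which is dense exactly when $q^L\ge d(X)$.

If $\sigma$ is not a polynomial, then $\overline{\mathcal N_L}\supset(\mathcal N_{L-1})^k$ for every $k$. By induction, $\overline{\mathcal N_L}\supset V^{d(X)}$ for all $L\ge1$, where $d(X)$ is finite by Theorem 4.4.

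For the last assertion, note that $V^{d(X)}$ is spanned by products of $d(X)$ features $a_j\langle x,u_j\rangle-b_j$. Apply Lemma 2.1 to each such product, with $n=d(X)$. ∎

### A.6. Theorem 4.6 (Weighted Features)

By (3), $V_\varrho$ is $G$-invariant. By (5), it is annihilated by $\Delta(\Delta+|\varrho|^2)^2$, so it is not dense.

The closure of $V_\varrho$ contains Harish-Chandra's spherical function

$$\varphi(x)=\int_{\partial X} e^{\varrho\langle x,u\rangle}du.$$

This function is positive and $K$-invariant, and satisfies $\varphi(g[o])=\varphi(g^{-1}[o])$. On the positive Weyl chamber,

$$\varphi(e^t[o])\le C(1+|t|)^ne^{-\varrho t}$$

for some $C$ and $n$ (Gangolli & Varadarajan, 1988, §4.6). The volume density in polar coordinates is $O(e^{2\varrho t})$. Hence $\Phi:=\varphi^2$ is a nonzero element of $\overline{V_\varrho^2}\cap L^2(X)$.

Let $\mu\in C_c^\infty(X)$ annihilate $V_\varrho^2$. Then it annihilates every translate of $\Phi$. By the symmetry of $\varphi$,

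$$(\mu\times\Phi)(x):=\int_G\mu(g[o])\,\Phi(g^{-1}[x])\,dg=0.$$

For a $K$-invariant $\Phi$, the transform $\widehat\Phi$ does not depend on $u$, and

$$\widehat{\mu\times\Phi}(\lambda,u)=\widehat\mu(\lambda,u)\,\widehat\Phi(\lambda).$$

This holds for test functions (Helgason, 2008, Ch. III, §1), and extends to $\Phi\in L^2(X)$ by continuity.

Since $\widehat\Phi\ne0$ on a set of positive measure, for almost every $u$ the entire function $\widehat\mu(\cdot,u)$ vanishes on a subset of $\mathfrak a^*$ of positive measure. Thus $\widehat\mu=0$, and so $\mu=0$. By Lemma 3.1(a), $V_\varrho^2$ is dense. ∎
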